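\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{\textbf{Necessary and sufficient conditions for transformed copulas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie, Yang and Zhu gave sufficient conditions for $\phi^{[-1]}(C(\phi(u\wedge v),\psi(u\vee v)))$ to be a copula. We give necessary and sufficient conditions for every bivariate base copula $C$ and every pair of continuous increasing generators in their setting, without assuming concavity, smoothness or symmetry. The first condition is an inequality along the curve traced by $(\phi,\psi)$. The second is concavity of $\phi$ relative to an explicit critical generator. The method also determines all distortions that turn a given bivariate copula into a copula. In dimension $d$ we obtain an exact criterion for an arbitrary base copula when $\phi^{[-1]}$ is $d$-absolutely monotone. For an Archimedean base and strictly monotone generators, this assumption is removed.
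\\
\textbf{\textit{Keywords:}} Transformed copula; Distortion; Kendall distribution; Singular component.
\end{abstract}

\section{Introduction}

A copula is the distribution function of a random vector whose coordinates are uniform on $[0,1]$. By Sklar's theorem, copulas separate the dependence in a joint distribution from its margins \citep{Nelsen}. If two obligors can default at the same instant, or one shock can destroy two components, the copula has to put mass on the main diagonal.

Several such copulas are built by ordering the arguments and distorting them differently. \citet{DQS} did this for bivariate Archimedean copulas with two generators, and \citet{XLY} extended their family to higher dimensions. \citet{MSS} characterized the copulas that are products of distorted ordered arguments. For a general bivariate base copula $C$, \citet{XYZ} introduced the transformed (TF) function
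\begin{equation}\label{TF}
C_{\phi,\psi}(u,v)=\phi^{[-1]}\bigl(C(\phi(u\wedge v),\psi(u\vee v))\bigr),\qquad u,v\in[0,1].
\end{equation}
Here $\psi$ belongs to the set $\Psi$ of continuous increasing maps $[0,1]\to[0,1]$ that fix $1$, and $\phi$ belongs to the set $\Phi$ of strictly increasing members of $\Psi$. The pseudo-inverse $\phi^{[-1]}$ is $0$ on $[0,\phi(0)]$ and $\phi^{-1}$ on $[\phi(0),1]$. Their main result, Theorem 2.1, states that $C_{\phi,\psi}$ is a copula if
\begin{equation}\label{old}
\phi\ \text{is concave}\qquad\text{and}\qquad C(\phi(u),\psi(v))\le C(\phi(v),\psi(u))\ \text{ for all }u\le v .
\end{equation}
Their Proposition 4.1 weakens the concavity when $C$ is totally positive of order 2. Neither requirement in \eqref{old} is necessary.

For symmetric $C$ and $\psi=\phi$, the function \eqref{TF} is the distortion $C_\phi(u,v)=\phi^{[-1]}(C(\phi(u),\phi(v)))$. Concavity of $\phi$ is the condition for $C_\phi$ to be a copula for all $C$ at once \citep{DS,KMP,Morillas}. For a fixed $C$, there is a differential criterion when $C$ and $\phi$ are smooth \citep{DNR}, and a sufficient condition when $C$ is totally positive \citep{DFS}. \citet{GR} pointed out the role of absolute continuity of the sections and obtained necessary and sufficient conditions for a large class of bivariate copulas. See \citet{HHMS} for a recent account.

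In this paper we prove the following results.

(1). \emph{All bivariate TF copulas} (Theorem \ref{main}). For every copula $C$ and every $(\phi,\psi)\in\Phi\times\Psi$, the function $C_{\phi,\psi}$ is a copula if and only if two one-dimensional conditions hold. One depends only on $C$ and the curve traced by $(\phi,\psi)$. The other requires $\Lambda\circ\phi$ to be concave on each interval of its domain, where $\Lambda$ is computed from $C$ and this curve.

(2). \emph{All distortions of a given bivariate copula} (Theorem \ref{dist}). For every $C$ we determine the $\phi\in\Phi$ for which $C_\phi$ is a copula. They are the same as for a certain ordinal sum of Archimedean copulas.

(3). \emph{Higher dimensions} (Theorems \ref{multi} and \ref{arch}). With $d$ generators and an arbitrary base copula, we obtain an exact criterion and the probability of every pattern of ties, provided $\phi^{[-1]}$ is $d$-absolutely monotone. For an Archimedean base and strictly monotone generators, the criterion is explicit and this proviso is not needed.

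Section 2 treats the bivariate case and gives examples. Section 3 treats higher dimensions, and Section 4 concludes. One computation is deferred to the Appendix.

\section{Characterization of bivariate TF copulas}

We first construct the critical generator, which controls the mass off the diagonal. We then treat the diagonal and prove the main theorem.

\subsection{Preliminaries}

The words increasing and decreasing are meant in the weak sense, and $f'_+$ is the right derivative of $f$. Fix a bivariate copula $C$, and write $C_1,C_2,C_{12}$ for its partial derivatives where they exist. We use the standard fact that $f\circ C$ is 2-increasing when $f$ is increasing and convex \citep[see][Lemma 2.1]{XYZ}.

Call $x\in(0,1)$ \emph{regular} if $C_1(x,q)$ exists for all rational $q\in[0,1]$. Almost every $x$ is regular. For regular $x$ put $K(x,1)=1$ and
\[
K(x,y)=\inf\{C_1(x,q): q\in\mathbb Q,\ y<q\le 1\},\qquad 0\le y<1.
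\]
Then $K(x,\cdot)$ is a distribution function on $[0,1]$, and $C(x,y)=\int_0^xK(s,y)\,ds$ by bounded convergence. Let $p_x(t)$ be the mass that $K(x,\cdot)$ gives to $\{y:C(x,y)\le t\}$. For $(U,V)\sim C$, this is a version of the conditional Kendall distribution function
\[
p_x(t)=\mathbb P\bigl(C(U,V)\le t\mid U=x\bigr).
\]
It is increasing and right-continuous in $t$.

\begin{lem}\label{dini}
If $x$ is regular and $C(x,y)=t$, then all four Dini derivatives of $C(\cdot,y)$ at $x$ lie in $[p_x(t-),p_x(t)]$.
\end{lem}
\begin{proof}
The quotient $(C(x+h,y)-C(x,y))/h$ lies in $[0,1]$ and is increasing in $y$. By comparison with rational ordinates, its limit points lie in $[K(x,y-),K(x,y)]$, where $K(x,0-)=0$. It remains to note that $\{C(x,\cdot)<t\}\subset[0,y)$ and $[0,y]\subset\{C(x,\cdot)\le t\}$.
\end{proof}

\subsection{The critical generator}\label{crit}

Let $a\in[0,1)$, and let $\eta:[a,1]\to[0,1]$ be continuous and increasing. Define
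\[
\delta(x)=a\vee C(x,\eta(x)),\qquad \Omega=\{(x,y):a\le x\le1,\ \eta(x)\le y\le1\}.
\]
The function $\delta$ is continuous and increasing, and $a\le\delta(x)\le x$. For regular $x>a$, the set
\[
I_x=\{t:\ \delta(x)<t<x,\ p_x(t-)>0\}
\]
is an open interval, possibly empty. Let $T\subset(a,1)$ be the union of these intervals. For $s<t$ in one component $J$ of $T$, put
\begin{equation}\label{kappa}
\kappa(s,t)=\inf\sum_{i=1}^n\log\frac{p_{x_i}(t_i)}{p_{x_i}(t_{i-1})},
\end{equation}
where the infimum is over all chains $s=t_0<\dots<t_n=t$ and regular $x_i$ with $[t_{i-1},t_i]\subset I_{x_i}$.

Chains exist by compactness, so $0\le\kappa<\infty$. Inserting a point in a chain does not change its sum, so $\kappa(s,t)=\kappa(s,r)+\kappa(r,t)$ for $s<r<t$. Hence $\kappa(s,t)=k(t)-k(s)$ for an increasing function $k$ on $J$. One-step chains show that $k$ is right-continuous. We define the \emph{critical generator} by
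\begin{equation}\label{Lambda}
\Lambda(t)=\int_{t_J}^t e^{-k(r)}\,dr,\qquad t\in J,
\end{equation}
with any base point $t_J\in J$. On each $J$ it is concave, strictly increasing and unique up to an increasing affine map, and $\Lambda'_+=e^{-k}$.

The next result shows that $\Lambda$ plays a role for the 2-increasing property like that of the least concave utility of \citet{Debreu} for concavity.

\begin{prop}\label{off}
Let $\phi\in\Phi$ with $\phi(0)=a$, and put $D=\phi^{[-1]}$. The following are equivalent.
\begin{itemize}
\item[(a)] $D\circ C$ gives nonnegative volume to every rectangle contained in $\Omega$.
\item[(b)] On $T$ the function $D$ is locally Lipschitz and has a positive right derivative, and $D'_+p_x$ is increasing on $I_x$ for every regular $x>a$.
\item[(c)] $\Lambda\circ\phi$ is concave on $\phi^{-1}(J)$ for every component $J$ of $T$.
\end{itemize}
\end{prop}
\begin{proof}
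(b)$\Leftrightarrow$(c). Statement (c) says that $D\circ\Lambda^{-1}$ is convex on each $\Lambda(J)$. Since $\Lambda$ is locally bi-Lipschitz and $D$ is strictly increasing on $J$, this means that $D$ is locally Lipschitz on $J$, has a positive right derivative, and satisfies
\[
\log D'_+(s)-\log D'_+(t)\le\kappa(s,t),\qquad s<t\ \text{ in }J.
\]
This inequality follows from (b) by summing along a chain. It implies (b) by taking one-step chains.

(a)$\Rightarrow$(b). Fix a regular $x$ and $s<t$ in $I_x$ such that $D$ is differentiable at $t$. Choose $y<y'$ with $C(x,y)=s$ and $C(x,y')=t$. As $s>\delta(x)$, we have $y>\eta(x)$. So $[x,x+h]\times[y,y']\subset\Omega$ for small $h>0$, and
\[
D(C(x+h,y))-D(s)\le D(C(x+h,y'))-D(t).
\]
The increment $C(x+h,y)-s$ is continuous in $h$ and positive by Lemma \ref{dini}. It therefore runs through all small positive values as $h\downarrow0$. Dividing by $h$ and applying Lemma \ref{dini} on both sides, we obtain
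\begin{equation}\label{key}
\overline D(s)\,p_x(s-)\le D'(t)\,p_x(t),
\end{equation}
where $\overline D$ is the upper right Dini derivative of $D$.

Since $D$ is differentiable almost everywhere, \eqref{key} shows that $\overline D$ is locally bounded on $I_x$. Thus the continuous increasing function $D$ is locally Lipschitz there. By \eqref{key} again, $D'p_x$ is increasing on the set of full measure where $D$ is differentiable and $p_x$ is continuous. So it agrees almost everywhere with a right-continuous increasing function $g$. Then $D$ is an indefinite integral of the right-continuous function $g/p_x$, whence $D'_+=g/p_x$ everywhere on $I_x$. Finally $g>0$, because $D$ is strictly increasing on the open interval $I_x$.

(b)$\Rightarrow$(a). Let $[x_1,x_2]\times[y_1,y_2]\subset\Omega$ and put $f_i=C(\cdot,y_i)$. We must show that $D\circ f_2-D\circ f_1$ is at least as large at $x_2$ as at $x_1$. The functions $f_1$ and $f_2-f_1$ are nonnegative and increasing. Hence $\{f_1\le a\}$ and $\{f_1=f_2\}$ are initial segments of $[x_1,x_2]$, and $D\circ f_2-D\circ f_1$ is increasing on each of them. By continuity we may therefore assume that $f_1>a$ and $f_2-f_1\ge\varepsilon>0$ on $[x_1,x_2]$. We may also assume that $f_1(x_1)<f_1(x_2)$.

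Let $E$ be the set of regular $x\in(x_1,x_2)$ at which $f_1,f_2,D\circ f_1,D\circ f_2$ are differentiable and $f_1'(x)>0$. For $x\in E$, Lemma \ref{dini} gives
\begin{equation}\label{sandwich}
0<f_1'(x)\le p_x(r-)\le p_x(r)\le f_2'(x),\qquad f_1(x)<r<f_2(x).
\end{equation}
Also $\delta(x)\le f_1(x)$ and $f_2(x)\le x$. Thus $(f_1(x),f_2(x))\subset I_x$.

The Lipschitz function $f_1$ maps $[x_1,x_2]\setminus E$ onto a null set, so $f_1(E)$ is dense in $[f_1(x_1),f_1(x_2)]$. Each point of $f_1(E)$ is followed by an interval of length $\varepsilon$ in $T$. Hence $(f_1(x_1),f_1(x_2)]\subset T$, and $D$ is locally Lipschitz on this interval. Being continuous and monotone, $D$ is absolutely continuous on its closure. It follows that $D\circ f_1$ is absolutely continuous and maps the complement of $E$ onto a null set. Its derivative therefore vanishes almost everywhere outside $E$.

Fix $x\in E$ and $r_0\in(f_1(x),f_2(x))$, and let $c=D'_+(r_0)p_x(r_0)$. By (b) and \eqref{sandwich},
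\[
D'_+\le c/f_1'(x)\ \text{ on }(f_1(x),r_0),\qquad D'_+\ge c/f_2'(x)\ \text{ on }(r_0,f_2(x)).
\]
Right difference quotients now give $(D\circ f_1)'(x)\le c$, and left difference quotients give $(D\circ f_2)'(x)\ge c$. As $D\circ f_2$ is increasing, we conclude that
\[
D(f_1(x_2))-D(f_1(x_1))=\int_E(D\circ f_1)'\le\int_E(D\circ f_2)'\le D(f_2(x_2))-D(f_2(x_1)).\qedhere
\]
\end{proof}

\subsection{Necessary and sufficient conditions}

Given $(\phi,\psi)\in\Phi\times\Psi$, we apply Section \ref{crit} with
\begin{equation}\label{data}
a=\phi(0),\qquad \eta=\psi\circ\phi^{-1},\qquad D=\phi^{[-1]}.
\end{equation}
The graph of $\eta$ is the curve traced by $(\phi,\psi)$, and $\eta(1)=\delta(1)=1$. On $[a,1]^2$ define
\[
P(x,z)=a\vee C(x\wedge z,\eta(x\vee z)),\qquad Q=D\circ P .
\]
Both functions are continuous, symmetric and increasing in each variable. We have $P(x,x)=\delta(x)$ and $C_{\phi,\psi}(u,v)=Q(\phi(u),\phi(v))$.

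As in \citet{XYZ}, we split a rectangle into at most one diagonal square $[x,z]^2$ and finitely many \emph{off-diagonal} rectangles, each lying on one side of the diagonal. Since $a\vee C$ is 2-increasing, off-diagonal rectangles have nonnegative $P$-volume. Since $\eta$ is continuous and $\eta(1)=1$, the map $(x,z)\mapsto(x,\eta(z))$ sends the rectangles in $\{x\le z\}$ onto all the rectangles in $\Omega$. So all off-diagonal rectangles have nonnegative $Q$-volume if and only if Proposition \ref{off}(a) holds.

\begin{lem}\label{diag}
The function $P$ is 2-increasing if and only if
\begin{equation}\label{cond}
\delta(z)-\delta(x)\le2\int_x^zK(s,\eta(s))\,ds\qquad\text{for all }a\le x<z\le1 .
\end{equation}
\end{lem}
\begin{proof}
Let $x_*=\max\{x:\delta(x)=a\}<1$. The function $P$ is constant on $[a,x_*]^2$, so in both statements only $x_*\le x<z$ matters. There $P(x,z)=C(x,\eta(z))$, and the $P$-volume of $[x,z]^2$ is
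\[
\delta(x)+\delta(z)-2C(x,\eta(z))=2\int_x^zK(s,\eta(z))\,ds-(\delta(z)-\delta(x)).
\]
It is nonnegative under \eqref{cond}, because $\eta(z)\ge\eta(s)$. Conversely, suppose that all these volumes are nonnegative. Split $[x,z]$ into $n$ equal parts, and let $z_n(s)\ge s$ be the right end of the part containing $s$. Summation gives $\delta(z)-\delta(x)\le2\int_x^zK(s,\eta(z_n(s)))\,ds$. Now \eqref{cond} follows from the right-continuity of $K(s,\cdot)$ and bounded convergence.
\end{proof}

\begin{lem}\label{transfer}
Suppose that the statements of Proposition \ref{off} hold. Then $P$ is 2-increasing if and only if $Q$ is.
\end{lem}
\begin{proof}
Suppose that one of $P,Q$ is 2-increasing. Call it $S$, and call the other $R$.

\emph{Step 1: $T=\{t:\delta(t)<t\}$.} If $t\in I_x$, then $\delta(t)\le\delta(x)<t$. Conversely, let $\delta(t)<t$, so that $a<t<1$. Let $z>t$ be the first point with $\delta(z)=t$. We have $S(t,t)<S(z,z)$ and $2S(t,z)\le S(t,t)+S(z,z)$, so $S(t,z)<S(z,z)$. Thus the Lipschitz function $f=C(\cdot,\eta(z))$ satisfies $f(t)<f(z)=t$. Hence there is a regular $x\in(t,z)$ with $f(x)<t$ and $f'(x)>0$. By Lemma \ref{dini}, $p_x(t-)\ge p_x(f(x))>0$. Since $\delta(x)<t<x$, we get $t\in I_x$.

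\emph{Step 2: localization.} Let $v(x,z)$ be the $R$-volume of $[x,z]^2$. Off-diagonal $R$-volumes are nonnegative. So it suffices to prove $v\ge0$, and we have
\begin{equation}\label{super}
v(x,z)\ge v(x,w)+v(w,z),\qquad x\le w\le z.
\end{equation}
If $\delta(w)=w$, then $P(w,z)=w$ for all $z\ge w$, and $v(w,z)=R(z,z)-R(w,w)\ge0$. Cut $[x,z]$ at the first fixed point of $\delta$, if there is one. By \eqref{super}, Step 1 and the continuity of $v$, we may then assume that $[x,z]$ lies in a component $J=(b,b')$ of $T$.

As $\delta(b)=b$, we have $b\le\delta<b'$ on $[x,z]$. If $\delta=b$ on $[x,w]$, then $P$ is constant on $[x,w]^2$ and $v(x,w)=0$. In the same way as before, we may thus assume that $\delta(x)>b$. Now $P$ maps $[x,z]^2$ onto the compact interval $[\delta(x),\delta(z)]\subset J$.

\emph{Step 3: refinement.} On this compact interval, $D'_+=(D'_+e^k)e^{-k}$ is a product of two positive monotone functions. So it has bounded variation and is bounded away from zero. Hence on $[x,z]^2$ we have $R=g\circ S$, where $g\in\{D,\phi\}$ is increasing and Lipschitz on $[S(x,x),S(z,z)]$, and $g'_+$ has finite total variation $L$ there.

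Take a partition $x=x_0<\dots<x_n=z$ and put $s_i=S(x_i,x_i)$. Since $S$ is 2-increasing, $S(x_{i-1},x_i)\le(s_{i-1}+s_i)/2$. Therefore
\[
v(x_{i-1},x_i)\ge g(s_{i-1})+g(s_i)-2g\Bigl(\frac{s_{i-1}+s_i}{2}\Bigr)\ge-\frac{s_i-s_{i-1}}2\operatorname{Var}\bigl(g'_+;[s_{i-1},s_i]\bigr).
\]
By \eqref{super}, $v(x,z)\ge-\frac L2\max_i(s_i-s_{i-1})$. Letting the mesh tend to zero gives $v(x,z)\ge0$.
\end{proof}

\begin{thm}\label{main}
Let $C$ be any bivariate copula and let $(\phi,\psi)\in\Phi\times\Psi$. Define $\delta$, $T$ and $\Lambda$ from \eqref{data}. Then $C_{\phi,\psi}$ is a copula if and only if both of the following hold.
\begin{itemize}
\item[(i)] $\delta$ is absolutely continuous, and $\delta'(x)\le2K(x,\eta(x))$ for almost every $x\in(a,1)$.
\item[(ii)] $\Lambda\circ\phi$ is concave on $\phi^{-1}(J)$ for every component $J$ of $T$.
\end{itemize}
In that case $T=\{t:\delta(t)<t\}$. If $\phi$ is concave, then (i) alone is necessary and sufficient.
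\end{thm}
\begin{proof}
We always have $C_{\phi,\psi}(u,1)=u$ and $C_{\phi,\psi}(u,0)=0$. So $C_{\phi,\psi}$ is a copula if and only if $Q$ is 2-increasing. By Proposition \ref{off}, this requires (ii). Given (ii), Lemmas \ref{transfer} and \ref{diag} show that it is equivalent to \eqref{cond}, which is (i) because $\delta$ is increasing. The description of $T$ is Step 1 above. Finally, $\Lambda$ is increasing and concave on each $J$, so (ii) holds for every concave $\phi$.
\end{proof}

\begin{rem}
Theorem \ref{main} contains the theorem of \citet{XYZ}. Indeed, since $a\vee C$ is 2-increasing, the inequality in \eqref{old} gives
\[
\delta(x)+\delta(z)\ge P(x,z)+\bigl(a\vee C(z,\eta(x))\bigr)\ge2P(x,z),\qquad x\le z,
\]
and (i) follows from Lemma \ref{diag}.
\end{rem}

\begin{rem}\label{smooth}
Suppose that $C$ is twice continuously differentiable, and that $\phi,\psi$ are so on $(0,1)$, with $\phi'>0$. Then the two conditions read
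\begin{align*}
C_2(x,\eta(x))\,\eta'(x)&\le C_1(x,\eta(x))&&\text{where }\delta(x)>a,\\
D''(C)\,C_1C_2+D'(C)\,C_{12}&\ge0&&\text{in the interior of }\Omega,\text{ where }C>a .
\end{align*}
The first inequality appears, as a consequence of \eqref{old}, in the study of the singular component in \citet[Theorem 2.2]{XYZ}. The second is the criterion of \citet{DNR}, restricted to $\Omega$. In Theorem \ref{main} no regularity is assumed. The copula property forces $D$ to be locally Lipschitz on $T$, while $D$ may be singular outside $T$.
\end{rem}

\subsection{Distortions of a given copula}

Let $T_C$ and $\Lambda_C$ be the objects of Section \ref{crit} for $a=0$ and $\eta\equiv0$. They depend on $C$ only. The copula $C$ need not be symmetric.

\begin{thm}\label{dist}
Let $C$ be any bivariate copula. Then $T_C=\{t:C(t,t)<t\}$, and the following hold.

(1). For $\phi\in\Phi$, the distortion $C_\phi$ is a copula if and only if $\Lambda_C\circ\phi$ is concave on $\{u\in(0,1):\phi(u)\in J\}$ for every component $J$ of $T_C$.

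(2). There is an ordinal sum $A$ of Archimedean copulas such that, for every $\phi\in\Phi$, $C_\phi$ is a copula if and only if $A_\phi$ is. If $C(t,t)<t$ on $(0,1)$, then $A$ is Archimedean.
\end{thm}
\begin{proof}
If $C(t,t)<t$, then $f=C(\cdot,t)$ satisfies $f(t)<f(1)=t$. So some regular $x>t$ has $f(x)<t$ and $f'(x)>0$, and $t\in I_x$ by Lemma \ref{dini}. If $C(e,e)=e$ and $x\ge e$ is regular, then $C(\cdot,e)$ is constant on $[x,1]$. So $p_x(e-)=0$, and
\begin{equation}\label{idem}
I_x\subset(e,x).
\end{equation}
This proves the formula for $T_C$.

(1). Let $a=\phi(0)$ and $D=\phi^{[-1]}$. The function $C_\phi$ is a copula if and only if $D\circ C$ is 2-increasing on $[a,1]^2$. Since $D(C(x,y))=0$ for $y\le a$, we may replace this square by $[a,1]\times[0,1]$. Apply Proposition \ref{off} with this $a$ and $\eta\equiv0$. Passing from $0$ to $a$ only intersects each $I_x$ with $(a,1)$, so the critical generator is the restriction of $\Lambda_C$.

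(2). On each component $J=(b,b')$, normalize $\Lambda=\Lambda_C$ by $\Lambda(b'-)=0$. After rescaling $J$ to $(0,1)$, the function $-\Lambda$ is a convex Archimedean generator. Let $A$ be the ordinal sum of the resulting copulas over the intervals $J$, with $A(x,y)=x\wedge y$ outside the squares $J^2$. Then $T_A=T_C$.

We compute $\Lambda_A$ on $J$, with $p_x$ and $I_x$ now referring to $A$. By \eqref{idem}, only regular $x\in J$ contribute. If $A(x,y)=t\in(b,x)$, then $\Lambda(t)=\Lambda(x)+\Lambda(y)$, and $A(\cdot,y)$ has right derivative $\Lambda'_+(x)/\Lambda'_+(t)$ at $x$. By Lemma \ref{dini} and right-continuity, $p_x(t)=\Lambda'_+(x)/\Lambda'_+(t)$ on $(b,x)$. Every sum in \eqref{kappa} thus equals $\log(\Lambda'_+(s)/\Lambda'_+(t))$. So we may take $\Lambda_A=\Lambda_C$, and (1) completes the proof.
\end{proof}

\subsection{Some classes of TF copulas}

The following examples show that each requirement in \eqref{old} can fail for a TF copula.

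\begin{example}[TF-FGM copula]
Let $C(x,y)=xy(1+\theta(1-x)(1-y))$ with $|\theta|\le1$, and let $\phi(t)=t^\beta$, $\psi(t)=t^\gamma$ with $\beta,\gamma>0$. \citet{XYZ} treat this family for $\theta\ge0$. We have $\eta(x)=x^\rho$ with $\rho=\gamma/\beta$, and we use Remark \ref{smooth}.

Since $CC_{12}-C_1C_2=\theta x^2y^2$, condition (ii) is $C_1C_2+\beta\theta x^2y^2\ge0$ on $\Omega$. Now $C_1\ge y^2$ and $C_2\ge x^2$, with equality at $(1,1)$. So (ii) is equivalent to $1+\beta\theta\ge0$.

With $y=x^\rho$ and $N=\rho y(1-x)-x(1-y)$, condition (i) is
\[
(1-\rho)\bigl(1+\theta(1-x)(1-y)\bigr)+\theta N\ge0,\qquad 0<x\le1 .
\]
Taking $x=1$ forces $\rho\le1$. For $\rho\le1$, Bernoulli's inequality for $x^{-\rho}$ and $x^\rho$ gives $0\le N\le(1-\rho)(1-x)(1-y)$, so (i) holds when $\theta\ge-1/2$. For $\theta=-1$ the left side equals $(1-2\rho)y+x(2-\rho-2(1-\rho)y)$. This is nonnegative if $\rho\le1/2$, zero if $\rho=1$, and negative for small $x$ if $1/2<\rho<1$. Hence $C_{\phi,\psi}$ is a copula if and only if
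\[
\begin{cases}
\gamma\le\beta\ \text{ and }\ 1+\beta\theta\ge0,&\text{when }-1/2\le\theta\le1,\\
\beta\le1\ \text{ and }\ \gamma\in(0,\beta/2]\cup\{\beta\},&\text{when }\theta=-1.
\end{cases}
\]
For instance, $(\theta,\beta,\gamma)=(-1/2,2,1)$ gives a copula, although $\phi$ is strictly convex and $C$ is not totally positive.
\end{example}

\begin{example}[TF-Cuadras-Aug\'e copula]
Let $C(x,y)=(x\wedge y)\sqrt{x\vee y}$, $\phi(t)=t$ and $\psi(t)=1\wedge(t\vee2t^2)$. Then $\delta(x)=x\sqrt{\psi(x)}$ and $K(x,\psi(x))=\sqrt{\psi(x)}$. Condition (i) becomes $x\psi'(x)\le2\psi(x)$ almost everywhere, which holds. So $C_{\phi,\psi}$ is a copula. At $u=1/2$ and $v=1/\sqrt2$, however, the inequality in \eqref{old} would require $1/2\le2^{-5/4}$.
\end{example}

\section{Multivariate TF copulas}

Let $C$ be a $d$-dimensional copula, $d\ge2$. Let $\phi=\psi_1\in\Phi$ and $\psi_2,\dots,\psi_d\in\Psi$. Define
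\[
G(x)=\phi^{[-1]}\bigl(C(\psi_1(x_1),\dots,\psi_d(x_d))\bigr),\qquad F(u)=G(u_{(1)},\dots,u_{(d)}),
\]
where $u_{(1)}\le\dots\le u_{(d)}$ are the ordered arguments. The function $F$ satisfies the boundary conditions of a copula, and for $d=2$ it is \eqref{TF}.

\subsection{An arbitrary base copula}

In this subsection we assume that $G$ is the distribution function of a random vector $X$ in $[0,1]^d$. This holds for every $C$ if $\phi^{[-1]}$ is \emph{$d$-absolutely monotone}, meaning that its forward differences of orders up to $d$ are nonnegative on $[0,1]$. Indeed, a continuous $d$-absolutely monotone function that fixes $0$ and $1$ maps $d$-variate distribution functions to distribution functions \citep{Morillas,Ressel}. For $d=2$, this property of $\phi^{[-1]}$ is concavity of $\phi$.

For a block $B=\{i,\dots,n\}$ of consecutive indices, put
\[
M_B(x)=\max_{j\in B}x_j,\qquad w_B(x)=(-1)^{j^*-i}\binom{n-i}{j^*-i},
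\]
where $j^*$ is the first index in $B$ that attains the maximum. The same alternating coefficients occur as exponents in \citet{MSS}. For each of the $2^{d-1}$ partitions $\pi=(B_1,\dots,B_r)$ of $\{1,\dots,d\}$ into consecutive blocks, listed from left to right, define a signed measure on $\{0\le t_1<\dots<t_r\le1\}$ by
\[
\nu_\pi(H)=\mathbb E\Bigl[\mathbf 1\{(M_{B_1}(X),\dots,M_{B_r}(X))\in H\}\prod_{l=1}^rw_{B_l}(X)\Bigr].
\]

\begin{thm}\label{multi}
Suppose that $G$ is a distribution function. Then $F$ is a copula if and only if $\nu_\pi\ge0$ for every $\pi$. In that case, for $U\sim F$, the number $\nu_\pi(H)$ is the probability that $U$ is constant on each block of $\pi$ and that the vector of these $r$ values lies in $H$.
\end{thm}
\begin{proof}
For $x\in[0,1]^d$ and $u\in\mathbb R^d$, let $f_x(u)=\mathbf 1\{x_j\le u_{(j)}\text{ for all }j\}$. Then $F(u)=\mathbb Ef_X(u)$. The symmetric function $f_x$ depends only on the indicators $\mathbf 1\{u_i\ge x_j\}$, and it vanishes when some $u_i<\min_jx_j$. So it is the distribution function of a symmetric signed measure $\mu_x$ on the grid $\{x_1,\dots,x_d\}^d$. For small $\varepsilon>0$, its masses are
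\begin{equation}\label{mobius}
\mu_x(\{z\})=\sum_{S\subset\{1,\dots,d\}}(-1)^{|S|}f_x(z-\varepsilon\mathbf 1_S),
\end{equation}
and so its total variation is at most $(2d)^d$. Thus $\mu=\mathbb E\mu_X$ is a finite symmetric signed measure with distribution function $F$. The function $F$ is a copula if and only if $\mu\ge0$.

Let $z$ equal $t_l$ on $B_l$, where $t_1<\dots<t_r$. After sorting, $z-\varepsilon\mathbf 1_S$ has the first $|S\cap B_l|$ entries of each block lowered. So \eqref{mobius} factors over the blocks. For $B=\{i,\dots,n\}$ of size $m$ and value $t$, the factor is
\[
\sum_{q=0}^m(-1)^q\binom mq\mathbf 1\{M_B(x)\le t,\ \ x_j<t\text{ for }i\le j<i+q\}.
\]
It vanishes if $M_B(x)>t$, and by the binomial theorem also if $M_B(x)<t$. If $M_B(x)=t$, it equals $\sum_{q\le j^*-i}(-1)^q\binom mq=w_B(x)$.

Taking expectations, we see that $\nu_\pi$ is the restriction of $\mu$ to the set of such $z$, written in the coordinates $(t_1,\dots,t_r)$. These sets and their images under permutations cover $[0,1]^d$, which proves both assertions.
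\end{proof}

For $d=2$ and concave $\phi$, the criterion is $\mathbb P(X_1\ge X_2\mid X_1\vee X_2)\ge1/2$ almost surely. The mass on the diagonal is then $2\mathbb P(X_1\ge X_2)-1$.

\subsection{An Archimedean base copula}

Let $g_1,\dots,g_d:[0,1]\to[0,\infty]$ be continuous, decreasing and finite on $(0,1]$, with $g_j(1)=0$ and $g_1$ strictly decreasing. Let $\Gamma$ be the inverse of $g_1$, extended by $0$ on $[g_1(0),\infty]$. We consider
\begin{equation}\label{AF}
G(x)=\Gamma\Bigl(\sum_{j=1}^dg_j(x_j)\Bigr),\qquad F(u)=\Gamma\Bigl(\sum_{j=1}^dg_j(u_{(j)})\Bigr).
\end{equation}
An Archimedean base with generator $\varphi$ leads to \eqref{AF} with $g_j=\varphi\circ\psi_j$, if the $\psi_j$ are positive on $(0,1]$. Every function \eqref{AF} arises in this way, with $\varphi=-\log$.

The function $\Gamma$ is called \emph{$d$-monotone} if, on $(0,\infty)$, the derivatives $\Gamma_r=(-1)^r\Gamma^{(r)}$ exist and are nonnegative for $r\le d-2$, and $\Gamma_{d-2}$ is decreasing and convex. We then put $\Gamma_{d-1}=-(\Gamma_{d-2})'_+$. We use two results of \citet[Theorems 2.2 and 3.1]{MN}. First, $\Gamma(\sum_jg_1(u_j))$ is a copula if and only if $\Gamma$ is $d$-monotone. Second, $\Gamma(z_1+\dots+z_d)$ is then the survival function of a vector $Z$ that is a uniform point of the unit simplex times an independent positive random factor.

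\begin{lem}\label{maxima}
Let $\Gamma$ be $d$-monotone. Then $G$ in \eqref{AF} is the distribution function of a vector $X$ such that, almost surely, $X_1>0$, all $X_j<1$, and no two positive coordinates are equal. If $\pi$ has $r\le d-1$ blocks and $j_l\in B_l$, then on $(0,1)^r$
\begin{equation}\label{law}
\mathbb P\bigl(X_{j_l}=M_{B_l}(X)\in dt_l,\ l=1,\dots,r\bigr)=\Gamma_r(\sigma(t))\prod_{l=1}^r\bigl(-dg_{j_l}(t_l)\bigr),
\end{equation}
where $\sigma(t)=\sum_l\sum_{j\in B_l}g_j(t_l)$.
\end{lem}

The proof is in the Appendix. For a block $B=\{i,\dots,n\}$, put
\[
h_B=\sum_{j=i}^n(-1)^{j-i}\binom{n-i}{j-i}g_j,\qquad L_n=\{t\in(0,1):g_1(t)+\dots+g_n(t)<g_1(0)\}.
\]

\begin{thm}\label{arch}
Let $F$ be given by \eqref{AF}, and consider the condition
\begin{equation}\label{hcond}
h_{\{i,\dots,n\}}\ \text{ is decreasing on }L_n\ \text{ for all }1\le i<n\le d .
\end{equation}

(1). If $\Gamma$ is $d$-monotone, then $F$ is a copula if and only if \eqref{hcond} holds.

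(2). If all $g_j$ are strictly decreasing, then $F$ is a copula if and only if $\Gamma$ is $d$-monotone and \eqref{hcond} holds.
\end{thm}
\begin{proof}
(1). Assume \eqref{hcond}. If $\pi$ has $d$ blocks, all weights equal $1$ and $\nu_\pi\ge0$. Otherwise, by Lemma \ref{maxima}, $\nu_\pi$ is carried by $\{0<t_1<\dots<t_r<1\}$, and summing \eqref{law} against the weights gives
\[
\nu_\pi(dt)=\Gamma_r(\sigma(t))\prod_{l=1}^r\bigl(-dh_{B_l}(t_l)\bigr).
\]
Suppose that $\Gamma_r(\sigma(t))>0$, and let $n$ be the last index of $B_l$. Then $g_1(t_l)+\dots+g_n(t_l)\le\sigma(t)<g_1(0)$, so $t_l\in L_n$. On $L_n$ the measure $-dh_{B_l}$ is nonnegative, by \eqref{hcond} or, for a singleton, because $h_{\{n\}}=g_n$. Hence $\nu_\pi\ge0$, and $F$ is a copula by Theorem \ref{multi}.

Conversely, let $F$ be a copula. Its $n$-dimensional margin has the form \eqref{AF} with $g_1,\dots,g_n$, and $\Gamma$ is $n$-monotone. So it suffices to treat $B=\{i,\dots,d\}$. In the notation of the proof of Theorem \ref{multi}, the $\mu_x$-mass of $\{u:u_j<t\text{ for }j<i,\ u_j=t\text{ for }j\in B\}$ is
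\[
\sum_{S\subset B}(-1)^{|S|}f_x\bigl(t\mathbf 1-\varepsilon\mathbf 1_{S\cup\{1,\dots,i-1\}}\bigr)=w_B(x)\,\mathbf 1\{M_B(x)=t,\ x_j<t\text{ for }j<i\},
\]
by the same binomial sum. Take expectations and use \eqref{law} with $r=1$. For $U\sim F$ we get, on $(0,1)$,
\[
\mathbb P(U_1,\dots,U_{i-1}<U_i=\dots=U_d\in dt)=\Gamma_1\Bigl(\sum_jg_j(t)\Bigr)\bigl(-dh_B(t)\bigr).
\]
As $\Gamma$ is convex and strictly decreasing on $(0,g_1(0))$, we have $\Gamma_1>0$ there. Hence $h_B$ is decreasing on $L_d$.

(2). By (1), we only need to show that $\Gamma$ is $d$-monotone when $F$ is a copula. Let $0<s<\sum_jg_j(0)$. By connectedness there are $0<t_1<\dots<t_d<1$ with $\sum_jg_j(t_j)=s$. Near this point $F=G$, and each $g_j$ is a local homeomorphism. So the volumes of small boxes show that $(-1)^d\Delta_\varepsilon^d\Gamma\ge0$ in a neighbourhood of $s$ for all small $\varepsilon>0$, where $\Delta_\varepsilon$ is the forward difference. Thus $(-1)^d\Gamma^{(d)}\ge0$ on $(0,\sum_jg_j(0))$ in the sense of distributions.

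If $g_1(0)<\infty$, this interval contains $g_1(0)$, and $\Gamma$ vanishes beyond that point. So in all cases the inequality holds on $(0,\infty)$. By mollification and continuity, $(-1)^d\Delta_{\varepsilon_1}\cdots\Delta_{\varepsilon_d}\Gamma\ge0$ on $[0,\infty)$ for all $\varepsilon_j>0$. Therefore $\Gamma(\sum_jg_1(u_j))$ is a copula, and $\Gamma$ is $d$-monotone.
\end{proof}

\begin{rem}
For $g_1=-\log$, part (1) gives the criterion of \citet[Theorem 1.1(iii)]{MSS}. If $g_2=\dots=g_d$ is strictly decreasing, part (2) says that $F$ is a copula if and only if $\Gamma$ is $d$-monotone and $g_1-g_2$ is decreasing on $L_2$. This is the two-generator setting of \citet{DQS} and \citet{XLY}.
\end{rem}

\section{Conclusions}

For every bivariate base copula, we have determined all pairs in $\Phi\times\Psi$ that produce a TF copula, and all admissible distortions in $\Phi$. The curve traced by the generators must satisfy a first-order inequality, and its parametrization must be concave relative to the critical generator. In dimension $d\ge3$ our criteria are exact when $G$ is a distribution function, and for an Archimedean base with strictly monotone generators. The case of an arbitrary base together with an arbitrary $\phi$ is not settled here for $d\ge3$.

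\appendix
\section{Proof of Lemma \ref{maxima}}

Put $X_j=\min\{t:g_j(t)\le Z_j\}$. Then $X_j\le t$ if and only if $Z_j\ge g_j(t)$. As $Z$ has continuous margins, $X$ has distribution function $G$. The variable $X_1$ is uniform, and $X_j<1$ because $Z_j>0$.

If $X_i=X_j>0$ with $i\ne j$, then $(Z_i,Z_j)$ lies on the curve $t\mapsto(g_i(t),g_j(t))$. This curve meets each line $z_i+z_j=c$ in at most one point. Given $Z_i+Z_j=c$, the variable $Z_i$ is uniform on $(0,c)$. So such a tie has probability zero.

For $1\le r\le d-1$, the function $\Gamma_r$ is nonnegative and decreasing, and $\Gamma_{r-1}(s)=\int_s^\infty\Gamma_r$. Let $A=\{j_1,\dots,j_r\}$ and $\lambda(dt)=\prod_l(-dg_{j_l}(t_l))$. Taking increments of $G$ in the coordinates of $A$ gives, on $(0,1)^r$,
\[
\mathbb P\bigl(X_{j_l}\in dt_l\text{ for all }l,\ X_j\le x_j\text{ for }j\notin A\bigr)=\Gamma_r\Bigl(\sum_lg_{j_l}(t_l)+\sum_{j\notin A}g_j(x_j)\Bigr)\lambda(dt).
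\]
Disintegrate the law of $X$ with respect to $\lambda$. For $\lambda$-almost every $t$, the displayed density is the distribution function of the resulting measure at all rational $x$. By monotonicity, the same holds at every $x$ with coordinates in $(0,1)$ for which the argument is a continuity point of $\Gamma_r$.

Setting $x_j=t_l$ for $j\in B_l\setminus A$ now gives \eqref{law}, provided $\sigma(t)$ is a continuity point of $\Gamma_r$ for $\lambda$-almost every $t$. The function $\Gamma_r$ has countably many discontinuities $c$. For fixed $t_2,\dots,t_r$, the set $\{t_1:\sigma(t)=c\}$ is an interval on which $g_{j_1}$ is constant. So it is null for $-dg_{j_1}$, and Fubini's theorem gives $\lambda\{\sigma=c\}=0$. \qed

\begin{thebibliography}{99}

\bibitem[Debreu(1976)]{Debreu}
Debreu, G. (1976). Least concave utility functions. \emph{Journal of Mathematical Economics} 3, 121--129.

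\bibitem[Durante et~al.(2010)]{DFS}
Durante, F., Foschi, R., Sarkoci, P. (2010). Distorted copulas: constructions and tail dependence. \emph{Communications in Statistics -- Theory and Methods} 39, 2288--2301.

\bibitem[Durante et~al.(2007)]{DQS}
Durante, F., Quesada-Molina, J.J., Sempi, C. (2007). A generalization of the Archimedean class of bivariate copulas. \emph{Annals of the Institute of Statistical Mathematics} 59, 487--498.

\bibitem[Durante and Sempi(2005)]{DS}
Durante, F., Sempi, C. (2005). Copula and semicopula transforms. \emph{International Journal of Mathematics and Mathematical Sciences} 2005, 645--655.

\bibitem[Durrleman et~al.(2000)]{DNR}
Durrleman, V., Nikeghbali, A., Roncalli, T. (2000). A simple transformation of copulas. Working paper, Cr\'edit Lyonnais.

\bibitem[Ghiselli Ricci(2024)]{GR}
Ghiselli Ricci, R. (2024). Distorted copulas. \emph{Fuzzy Sets and Systems} 484, 108947.

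\bibitem[Herrmann et~al.(2026)]{HHMS}
Herrmann, K., Hofert, M., Mailhot, M., Sadr, N. (2026). Morillas-type transformations of copulas and stable tail dependence functions. arXiv:2607.19079.

\bibitem[Klement et~al.(2005)]{KMP}
Klement, E.P., Mesiar, R., Pap, E. (2005). Transformations of copulas. \emph{Kybernetika} 41, 425--434.

\bibitem[Mai et~al.(2016)]{MSS}
Mai, J.-F., Schenk, S., Scherer, M. (2016). Exchangeable exogenous shock models. \emph{Bernoulli} 22, 1278--1299.

\bibitem[McNeil and Ne\v{s}lehov\'a(2009)]{MN}
McNeil, A.J., Ne\v{s}lehov\'a, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Annals of Statistics} 37, 3059--3097.

\bibitem[Morillas(2005)]{Morillas}
Morillas, P.M. (2005). A method to obtain new copulas from a given one. \emph{Metrika} 61, 169--184.

\bibitem[Nelsen(2006)]{Nelsen}
Nelsen, R.B. (2006). \emph{An Introduction to Copulas}, 2nd ed. Springer, New York.

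\bibitem[Ressel(2012)]{Ressel}
Ressel, P. (2012). Functions operating on multivariate distribution and survival functions---with applications to classical mean-values and to copulas. \emph{Journal of Multivariate Analysis} 105, 55--67.

\bibitem[Xie, Lin and Yang(2017)]{XLY}
Xie, J., Lin, F., Yang, J. (2017). On a generalization of Archimedean copula family. \emph{Statistics and Probability Letters} 125, 121--129.

\bibitem[Xie, Yang and Zhu(2017)]{XYZ}
Xie, J., Yang, J., Zhu, W. (2017). A family of transformed copulas with singular component. arXiv:1710.01200.

\end{thebibliography}

\end{document}
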